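# Weighted bootstrap for U-statistics: a characterization of second-order accurate exchangeable weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the weighted bootstrap of Wang and Jing for standardized U-statistics of degree two, with arbitrary nonnegative exchangeable weights of sum $n$. We determine all such weights for which the error is $o(n^{-1/2})$ almost surely whenever the kernel has a moment of order $5/3$ and its projection is non-lattice with a finite third moment. The answer consists of four conditions on truncated moments of the weights and involves no smoothness or independence. The exponent $5/3$ replaces the exponent $3$ of Wang and Jing, and no choice of such weights allows it to be lowered. The main tool is an Edgeworth expansion for the sum of a linear and a quadratic permutation statistic.

*AMS subject classifications:* primary 62E20; secondary 62G09, 60F05

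*Keywords:* Bootstrap; Exchangeable weights; U-statistic; Edgeworth expansion; Permutation statistic

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are independent observations from a distribution $F$ on a Euclidean space, and that $h$ is a symmetric integrable kernel. Put $h_{ij}=h(X_i,X_j)$ and

$$U_n=\frac{1}{n(n-1)}\sum_{i\ne j}h_{ij},\qquad \theta=Eh_{12},\qquad g(x)=Eh(x,X_2)-\theta .$$

With $g_i=g(X_i)$ and $\sigma_g^2=Eg_1^2$, the object to be estimated is

$$F_n(x)=P\Big(\frac{\sqrt n\,(U_n-\theta)}{2\sigma_g}\le x\Big).$$

For $p\ge1$ we say that $(h,F)$ satisfies $(D_p)$ if

$$E|h_{12}|^p<\infty,\qquad E|g_1|^3<\infty,\qquad g_1\text{ is non-lattice}.$$

The last requirement means that $|Ee^{\mathrm iug_1}|<1$ for $u\neq0$, and it implies $\sigma_g>0$. Let

$$E_n(x;\beta)=\Phi(x)-\frac{\beta\,Eg_1^3+3E(g_1g_2h_{12})}{6\sigma_g^3\sqrt n}\,(x^2-1)\phi(x),$$

where $\Phi$ and $\phi$ are the standard normal distribution function and density. Jing and Wang [14] proved that $(D_{5/3})$ implies

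$$\sup_x|F_n(x)-E_n(x;1)|=o(n^{-1/2}).\tag{1}$$

The weighted bootstrap estimates $F_n$ by attaching a random weight to each observation. For its consistency with exchangeable weights, see Mason and Newton [16], Hušková and Janssen [12] and Han [10]. Second-order accuracy for means and smooth functionals was studied by Weng [22], Haeusler et al. [8] and Barbe and Bertail [1]. Hall and Mammen [9] computed moments and cumulants under general exchangeable resampling and derived from them necessary and sufficient conditions for capturing second-order properties. The principle that the variance and the third central moment of the weights should both be close to one comes from these works. Related second-order results were obtained by Helmers [11] for Efron's bootstrap of Studentized U-statistics and by Lin et al. [15] for multiplier bootstraps of subgraph counts.

The result closest to ours is Theorem 2.1 of Wang and Jing [21]. It gives an almost sure error $o(n^{-1/2})$ when $E|h_{12}|^3<\infty$ and the weights are $Y_i/\bar Y$. The $Y_i$ are positive i.i.d. variables with suitable first three moments, and a smoothness condition is imposed on both $g_1$ and $Y_1$.

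We keep the bootstrap statistic of [21] and strengthen that theorem in three ways.

* The conditions on the data are reduced to $(D_{5/3})$, and we show that the exponent $5/3$ is best possible.
* The weights may be any nonnegative exchangeable variables of sum $n$ satisfying four moment conditions. They may be lattice, or even a random permutation of a fixed vector.
* These four conditions are also necessary for second-order accuracy over the class $(D_{5/3})$. No a priori bound on the moments of the weights is assumed.

Section 2 contains the bootstrap theorems and examples. They rest on an expansion for permutation statistics, stated in Section 3. Section 4 gives the proofs, and the Appendix collects five lemmas.

## 2. Main results for weighted bootstrap U-statistics

### 2.1. Exchangeable weights

For each $n$, let $(W_1,\dots,W_n)$ be an exchangeable random vector, independent of the data, with

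$$W_i\ge0,\qquad \sum_{i=1}^nW_i=n.\tag{2}$$

Its law may depend on $n$ in any way. Following [21], set

$$U_{W}=\frac1{n^2}\sum_{i\ne j}W_iW_jh_{ij},\qquad U_{1n}=\frac{n-1}{n+1}U_n,\qquad \sigma_{1n}^2=\frac4n\sum_{i=1}^n\Big(\frac1n\sum_{j\ne i}(h_{ij}-U_{1n})\Big)^2,$$

$$T_n^*=\frac{\sqrt n\,(U_W-U_{1n})}{\sigma_{1n}},\qquad F_n^*(x)=P^*(T_n^*\le x).$$

Here $P^*$ and $E^*$ refer to the weights with the data held fixed, and $T_n^*=0$ if $\sigma_{1n}=0$. We write $E[Y;A]$ for $E(YI_A)$, and define

$$V_i=W_i-1,\qquad s^2=\frac1n\sum_{i=1}^nV_i^2,\qquad \Omega_n=\{|s^2-1|\le1/2\},\qquad \beta_n=E[V_1^3;\Omega_n].$$

The conditions on the weights are:

(A1) $E\min\{(s^2-1)^2,1\}=o(n^{-1/2})$,

(A2) $E[s^2-1;\Omega_n]=o(n^{-1/2})$,

(A3) $E[V_1^4;\Omega_n]=o(n^{1/2})$,

(A4) $\beta_n\to1$.

**Theorem 2.1.** *For exchangeable weights satisfying (2), the following are equivalent.*

(i) *Conditions* (A1)–(A4) *hold.*

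(ii) *For every $(h,F)$ satisfying $(D_{5/3})$,*

$$\sup_x|F_n^*(x)-F_n(x)|=o(n^{-1/2})\quad a.s.\tag{3}$$

(iii) *Relation (3) holds in probability for $h(x,y)=(x+y)/2$ and each of three laws $F$: the uniform law on $[1,7/6]$, the standard normal law, and the standard exponential law shifted to have mean zero.*

Sufficiency comes from (1) and the following expansion, which needs less of both the kernel and the weights.

**Theorem 2.2.** *Let $(D_p)$ hold for some $p>8/5$. Let the weights be exchangeable with sum $n$, not necessarily nonnegative. Assume* (A1)–(A3) *and $E[|V_1|^3;\Omega_n]=O(1)$. Then*

$$\sup_x|F_n^*(x)-E_n(x;\beta_n)|=o(n^{-1/2})\quad a.s.$$

The next theorem shows that the exponent in Theorem 2.1 cannot be reduced.

**Theorem 2.3.** *There is a pair $(h,F)$, satisfying $(D_p)$ for all $p<5/3$ and with $g_1$ standard normal, such that*

$$\liminf_{n\to\infty}\sqrt n\,\sup_x|F_n^*(x)-F_n(x)|>0\quad a.s.$$

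*for all exchangeable weights satisfying (2) and* (A1)–(A4). *Hence, if $p<5/3$, no exchangeable weights satisfying (2) give (3) throughout the class $(D_p)$.*

The analogous role of $5/3$ in the Berry–Esseen bound was established by Bentkus et al. [2].

**Remark 2.1.** Condition (A1) says that $P(\Omega_n^c)$ and $E[(s^2-1)^2;\Omega_n]$ are both $o(n^{-1/2})$. Given (A1), we may replace $\Omega_n$ in (A2)–(A4) by any permutation invariant event $\Omega_n'$ on which $s$ is uniformly bounded and which has probability $1-o(n^{-1/2})$. This changes $\beta_n$ by $o(1)$. The reason is that $s^2$, $n^{-3/2}\sum|V_i|^3$ and $n^{-2}\sum V_i^4$ are bounded on $\Omega_n\cup\Omega_n'$.

**Remark 2.2.** Under the hypotheses of Theorem 2.2 with $p=5/3$, relation (1) gives the exact size of the error:

$$\sqrt n\,\sup_x|F_n^*(x)-F_n(x)|=\frac{|\beta_n-1|\,|Eg_1^3|}{6\sqrt{2\pi}\,\sigma_g^3}+o(1)\quad a.s.$$

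### 2.2. Particular weights

**Corollary 2.4.** *Under $(D_{5/3})$, relation (3) holds for each of the following weights.*

(a) *$W_i=Y_i/\bar Y$ (and $W_i=1$ if $\bar Y=0$), where the $Y_i\ge0$ are i.i.d. with $EY_1=\operatorname{Var}Y_1=E(Y_1-1)^3=1$.*

(b) *Multinomial weights with parameters $(n;1/n,\dots,1/n)$.*

(c) *A uniform random permutation of a vector with $2\lfloor n/6\rfloor$ entries equal to $0$, $\lfloor n/6\rfloor$ entries equal to $3$, and all others equal to $1$.*

Since the scale of $Y_1$ is immaterial, part (a) contains Theorem 2.1 of [21].

**Remark 2.3.** For the Bayesian bootstrap, $Y_1$ is exponential. Lemma A.5 then gives (A1)–(A3) and $\beta_n\to2$. So, under $(D_{5/3})$, relation (3) holds for this scheme if and only if $Eg_1^3=0$. The Gamma family suggested in Remark 2.3 of [21] gives no example of (a), because $(EY_1)^2=\operatorname{Var}Y_1$ forces a Gamma law to be exponential.

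## 3. Edgeworth expansion for permutation statistics

Given their order statistics, exchangeable weights are a uniform random permutation of a fixed vector. This is the starting point of the rank approach in [12,16]. To average over the order statistics afterwards, we need a remainder bound that holds for every such vector.

Call $x\in\mathbb R^n$ *standardized* if $\sum x_i=0$ and $\sum x_i^2=n$. Call a matrix $q$ *centered* if it is symmetric with zero diagonal and zero row sums. For any matrix write $\|q\|^2=\sum q_{ij}^2$.

Let $n\ge4$, let $a$ and $\xi$ be standardized, and let $q$ be centered. For a uniform random permutation $\pi$, put $y_i=\xi_{\pi(i)}$ and

$$S=\frac1{\sqrt n}\sum_ia_iy_i,\qquad Q=\sum_{i\ne j}q_{ij}y_iy_j .$$

The approximating function is

$$G(x)=\Phi(x)-\Big(\frac{\kappa_1}6+\kappa_2\Big)(x^2-1)\phi(x),\qquad \kappa_1=\frac{\sum_i a_i^3\sum_r\xi_r^3}{n^{5/2}},\qquad \kappa_2=\frac1n\sum_{i\ne j}q_{ij}a_ia_j .$$

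The remainder involves

$$L=n^{-3/2}\sum_r|\xi_r|^3,\qquad \Lambda=n^{-2}\sum_r\xi_r^4,\qquad \tau(K)=\frac1n\sum_i|a_i|^3I\{|a_i|>K\}.$$

Hölder's inequality and $|\xi_r|\le\sqrt n$ give

$$n^{-1}\le L^2\le\Lambda\le L\le1.\tag{4}$$

**Theorem 3.1.** *Let $\lambda,M\ge1$ and $\vartheta>0$. Suppose that*

(B1) $n^{-1}\sum_i|a_i|^3\le\lambda$,

(B2) $1-|\chi(u)|^2\ge\vartheta u^2$ *for $|u|\le16M$, where $\chi(u)=n^{-1}\sum_je^{\mathrm iua_j}$.*

*Then, for every $K\ge1$,*

$$\sup_x|P(S+Q\le x)-G(x)|\le\frac{C_0\lambda L}{M}+C\Big\{\tau(K)L+K^4\Lambda+\big(\|q\|^2+\|q\|L^{1/2}+n^{-1}\big)\log^2n\Big\},\tag{5}$$

*where $C_0$ is absolute and $C$ depends only on $\lambda$, $M$ and $\vartheta$.*

Nothing is assumed about $\xi$ beyond standardization. Expansions under other smoothness conditions were given by Schneller [18] for linear rank statistics and by Bloznelis and Götze [5] for U-statistics of samples drawn without replacement. For independent observations, a bound involving the variance of the nonlinear part times a squared logarithm is due to Bentkus et al. [3]. The logarithm there was recently removed by Jing et al. [13]. It is harmless in our application.

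## 4. Proofs of main results

We begin with Theorem 3.1, on which the other results depend. The letter $C$ denotes constants that may change from line to line, and $|x|$ is the Euclidean norm of a vector $x$.

Several devices in Section 4.1 are borrowed. The coupling of permutations is of the kind used by Bolthausen [6] and Schneller [18]. Using a differential equation for the characteristic function goes back to Tikhomirov [19]. For the characteristic function method for permutation sums, with bounds based on pairs of indices, see Roos [17]. The splitting of $Q$ at high frequencies follows Callaert and Janssen [7] and Bickel et al. [4].

### 4.1. Proof of Theorem 3.1

Here $C$ depends only on $\lambda,M,\vartheta$. Fix $\eta\in(0,1/10]$ with

$$(5\eta)^{1/3}\lambda^{2/3}+5\eta\le\vartheta/2 .$$

Since $|\kappa_1|\le\lambda L$ and $|\kappa_2|\le\|q\|$, the left side of (5) is at most $1+\lambda+\|q\|$. We may therefore assume that $\|q\|\le1$ and $\Lambda\le\eta/256$. Put

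$$\mu=\sqrt n\,L,\qquad t_0=\Big(\frac{40\log n}{\vartheta\eta}\Big)^{1/2},\qquad t_1=\frac ML,\qquad \varphi(t)=Ee^{\mathrm itS},\qquad\bar\pi=\pi^{-1}.$$

By (4), $256\le256\mu^2\le\eta n$ and $t_1\le M\sqrt n$. Throughout the proof $|t|\le t_1$.

*Step 1: decay of conditional characteristic functions.* Let $0<m\le\eta n$. Take the pairs $(r_k,r_k')$ and gaps $\delta_k$ of Lemma A.1, and let $B$ be the union of the pairs. Since $\delta_k\ge1$, we have $\#B\le2\sum\delta_k^2\le4\eta n$.

Let $J$ be a set of at most eight indices, and let $Y$ be a function of the restriction of $\bar\pi$ to $B^c\cup J$, with $|Y|\le1$. We claim that

$$\big|E\big(Ye^{\mathrm itS}\,\big|\,\bar\pi|_J\big)\big|\le C\exp\Big(-\frac{\vartheta t^2m}{8n}\Big).\tag{6}$$

Discard the pairs that meet $J$. Condition on $\bar\pi$ outside the remaining pairs and on the unordered image of each remaining pair. Then $Y$ is fixed, and the orders within the pairs are independent and uniform. As $S=n^{-1/2}\sum_r\xi_ra_{\bar\pi(r)}$, the conditional expectation of $e^{\mathrm itS}$ has modulus

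$$\prod_k\big|\cos\big(u_k(a_{\bar\pi(r_k)}-a_{\bar\pi(r_k')})/2\big)\big|,\qquad u_k=\frac{t\delta_k}{\sqrt n},\qquad|u_k|\le16M .$$

To average this product, reveal $\bar\pi$ first on $J$ and then on one pair at a time. At each stage the image of the next pair is uniform over the pairs of distinct elements of a set $H$ with $\#H^c\le5\eta n$. We have $1-|\cos(x/2)|\ge(1-\cos x)/4$. Also, for $|u|\le16M$,

$$\frac1{n^2}\sum_{i,j\in H}\big(1-\cos u(a_i-a_j)\big)\ge1-|\chi(u)|^2-\frac{u^2}n\sum_{i\notin H}(a_i^2+1)\ge\frac{\vartheta u^2}2,$$

by (B2), Hölder's inequality and the choice of $\eta$. So the $k$th factor has conditional mean at most $1-\vartheta u_k^2/8$. The sum of $u_k^2$ over the remaining pairs is at least $t^2m/n-8(16M)^2$, and (6) follows.

Take $m=\eta n$ and $Y=1$, and put $c_*=\vartheta\eta/8$. Since (B2) forces $\vartheta<1$, we have $c_*<1/2$. For every nonempty event $\mathcal A$ that prescribes at most eight values of $\pi$, we obtain

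$$|E(e^{\mathrm itS}\mid\mathcal A)|\le Ce^{-c_*t^2}.\tag{7}$$

*Step 2: decoupling.* For a set $I$ of at most four indices, put

$$\alpha_I=1+\sum_{i\in I}|a_i|,\qquad\zeta_I=1+\sum_{i\in I}|y_i|.$$

Let $Y$ be a function of $\pi|_I$, and take $\pi^\circ$, $S^\circ$ and $I'$ from Lemma A.2. Then

$$E(Ye^{\mathrm itS})-\varphi(t)EY=E\big[Y(e^{\mathrm it(S-S^\circ)}-1)e^{\mathrm itS^\circ}\big].$$

Condition on $\pi|_I$ and $\pi^\circ|_{I'}$ and apply (7) to $\pi^\circ$. Lemma A.2 and the concavity of $\min(1,\cdot)$ then give

$$\big|E(Ye^{\mathrm itS})-\varphi(t)EY\big|\le Ce^{-c_*t^2}E\Big[|Y|\min\Big(1,\frac{|t|\alpha_I\zeta_I}{\sqrt n}\Big)\Big].\tag{8}$$

*Step 3: the linear part.* Exchanging $y_i$ and $y_j$ preserves the law of $y$ and turns $S$ into $S-D_{ij}$, where

$$D_{ij}=n^{-1/2}(a_i-a_j)(y_i-y_j).$$

Hence $E(y_ie^{\mathrm itS})=E(y_je^{\mathrm it(S-D_{ij})})$. Averaging over $j$ and using $\sum y_j=0$, we get

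$$E(Se^{\mathrm itS})=n^{-3/2}\sum_{i\ne j}a_iE\big[y_j(e^{-\mathrm itD_{ij}}-1)e^{\mathrm itS}\big].$$

Because $a$ and $y$ are standardized,

$$-n^{-3/2}\sum_{i\ne j}a_iy_jD_{ij}=1+\frac{S^2}n,\qquad n^{-3/2}\sum_{i\ne j}a_iE(y_jD_{ij}^2)=\frac{n\kappa_1}{n-1},\qquad ES^2=\frac n{n-1}.$$

Expand $e^{-\mathrm itD_{ij}}$ to second order, using $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le x^2\min(1,|x|)$. Apply (8) to the quadratic term. Apply (7), conditionally on $\pi(i)$ and $\pi(j)$, to the remainder. This yields

$$\big|\varphi'(t)+(t+\mathrm i\kappa_1t^2/2)\varphi(t)\big|\le C\ell\,t^2(1+|t|)e^{-c_*t^2}+C|t|/n,\tag{9}$$

where, writing $\alpha_{ij},\zeta_{ij}$ for $\alpha_{\{i,j\}},\zeta_{\{i,j\}}$,

$$\ell=n^{-5/2}\sum_{i\ne j}E\Big[\alpha_{ij}^3\zeta_{ij}^3\min\Big(1,\frac{\alpha_{ij}\zeta_{ij}}{\sqrt n}\Big)\Big].$$

We have $E\zeta_{ij}^3\le C\sqrt nL$ and $E\zeta_{ij}^4\le Cn\Lambda$. These give $\ell\le CL$. On separating the pairs with $\max(|a_i|,|a_j|)>K$ from the others, they also give

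$$\ell\le C\big(\tau(K)L+K^4\Lambda\big).\tag{10}$$

Integrate (9) with the integrating factor $\exp(t^2/2+\mathrm i\kappa_1t^3/6)$. Since $c_*<1/2$ and $\kappa_1^2\le\lambda^2\Lambda$, we obtain

$$\Big|\varphi(t)-e^{-t^2/2}\Big(1+\frac{\kappa_1(\mathrm it)^3}6\Big)\Big|\le C(\ell+\Lambda)(|t|^3+t^6)e^{-c_*t^2}+\frac{Ct^2}n.\tag{11}$$

In particular, $|\varphi(t)-e^{-t^2/2}|\le CL$ for $|t|\le\min(t_0,t_1)$.

*Step 4: the quadratic part.* Let $\sum'$ denote summation over distinct $i,j,k,l$. For every standardized $x$,

$${\sum}'q_{ij}(x_i-x_k)(x_j-x_l)=(n-1)(n-2)\sum_{i\ne j}q_{ij}x_ix_j.\tag{12}$$

Indeed, for fixed $i,j$ the sum of $(x_i-x_k)(x_j-x_l)$ over $k,l$ is

$$(n-2)(n-3)x_ix_j+(n-2)(x_i+x_j)^2+x_i^2+x_j^2-n,$$

and $q$ annihilates terms depending on at most one of $i,j$.

Use (12) with $x=y$. The two exchanges $y_i\leftrightarrow y_k$ and $y_j\leftrightarrow y_l$ show that

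$$E(Qe^{\mathrm itS})=\frac{\sum'q_{ij}E\big[(y_i-y_k)(y_j-y_l)(1-e^{-\mathrm itD_{ik}})(1-e^{-\mathrm itD_{jl}})e^{\mathrm itS}\big]}{4(n-1)(n-2)}.$$

Linearize the two factors $1-e^{-\mathrm itD}$, using $|1-e^{-\mathrm ix}-\mathrm ix|\le|x|^{3/2}$. Then apply (8) with $I=\{i,j,k,l\}$ and $\min(1,x)\le x^{1/2}$. Each expectation in the last display becomes

$$\frac{(\mathrm it)^2}n(a_i-a_k)(a_j-a_l)\,\omega\,\varphi(t),\qquad\omega=E(y_1-y_2)^2(y_3-y_4)^2,$$

with an error of at most

$$C|t|^{5/2}n^{-5/4}\,\alpha_{ik}\alpha_{jl}(\alpha_{ik}+\alpha_{jl})^{1/2}\,E\big[\zeta_{ik}^2\zeta_{jl}^2(\zeta_{ik}+\zeta_{jl})^{1/2}\big].$$

By comparison with sampling with replacement, the last expectation is at most $Cn^{-1}\sum|\xi_r|^{5/2}\le C\mu^{1/2}$. The Cauchy–Schwarz inequality and (B1) give

$${\sum}'|q_{ij}|\,\alpha_{ik}\alpha_{jl}(\alpha_{ik}+\alpha_{jl})^{1/2}\le Cn^3\|q\| .$$

So the total error is at most $C|t|^{5/2}\|q\|L^{1/2}$.

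By (12) with $x=a$, the main terms add up to $(\mathrm it)^2\kappa_2\,\omega\,\varphi(t)/4$. The sum of $(\xi_{r_1}-\xi_{r_2})^2(\xi_{r_3}-\xi_{r_4})^2$ over all quadruples is $4n^4$, and those with a repeated index contribute $O(n^4\Lambda)$. Hence $\omega=4+O(\Lambda)$. We conclude that, for $|t|\le\min(t_0,t_1)$,

$$\big|E(Qe^{\mathrm itS})-(\mathrm it)^2\kappa_2e^{-t^2/2}\big|\le C(t^2+|t|^{5/2})\|q\|L^{1/2}.\tag{13}$$

*Step 5: integration.* The Fourier–Stieltjes transform of $G$ is

$$\hat G(t)=e^{-t^2/2}\{1+(\kappa_1/6+\kappa_2)(\mathrm it)^3\}.$$

Note that $Q=\sum_{r\ne r'}\xi_r\xi_{r'}q_{\bar\pi(r)\bar\pi(r')}$. Lemma A.3 gives $EQ^2\le C\|q\|^2$, so

$$|Ee^{\mathrm it(S+Q)}-\varphi(t)-\mathrm itE(Qe^{\mathrm itS})|\le Ct^2\|q\|^2.$$

With (11) and (13), this implies

$$\int_{|t|\le\min(t_0,t_1)}\frac{|Ee^{\mathrm it(S+Q)}-\hat G(t)|}{|t|}\,dt\le C\Big\{\ell+\Lambda+\big(\|q\|^2+\|q\|L^{1/2}+n^{-1}\big)\log^2n\Big\}.\tag{14}$$

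If $t_0<|t|\le t_1$, take $m=40n\log n/(\vartheta t^2)\le\eta n$ in Step 1. Write $Q=Q'+Q''$, where $Q'$ consists of the terms with $r\in B$ or $r'\in B$. By Lemmas A.3 and A.1,

$$t^2EQ'^2\le C\|q\|^2\frac{t^2}n\sum_{r\in B}\xi_r^2\le C\|q\|^2\frac{t^2(m+\mu^2)}n\le C\|q\|^2\log n .$$

Apply (6) with $J=\emptyset$ and $Y=e^{\mathrm itQ''}$, and also with $J=\{r,r'\}$ and $Y=q_{\bar\pi(r)\bar\pi(r')}e^{\mathrm itQ''}$. Since $\sum|\xi_r\xi_{r'}|\le n^2$,

$$\begin{aligned}|Ee^{\mathrm it(S+Q)}|&\le|Ee^{\mathrm it(S+Q'')}|+|t|\,|E(Q'e^{\mathrm it(S+Q'')})|+t^2EQ'^2\\&\le Cn^{-5}(1+|t|n^2)+C\|q\|^2\log n .\end{aligned}$$

Also $|\hat G(t)|\le Cn^{-2}$ for $|t|>t_0$. Hence (14) remains valid with the range of integration $|t|\le t_1$.

Finally, $\sup|G'|$ is at most an absolute multiple of $\lambda$. Esseen's smoothing inequality with cutoff $t_1=M/L$, together with (10), gives (5). ∎

### 4.2. Proof of Theorem 2.2

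We may take $p<2$. Define

$$b_i=\frac1n\sum_{j\ne i}(h_{ij}-U_n),\qquad d_{ij}=h_{ij}-U_n-\frac n{n-2}(b_i+b_j)\quad(i\ne j),\qquad d_{ii}=0.\tag{15}$$

Then $\sum b_i=0$ and $d$ is centered. Put $v_n^2=n^{-1}\sum b_i^2$ and $a_i=b_i/v_n$.

By Lemma A.4 and the strong law, almost every data sequence has the following properties:

* $U_n\to\theta$, $v_n\to\sigma_g$ and $\|d\|=O(n^{2/p})$;
* the empirical law of $a$ converges weakly to the law of $g_1/\sigma_g$, and the third absolute moments converge;
* $\hat\gamma_1:=n^{-1}\sum a_i^3\to Eg_1^3/\sigma_g^3$ and $\hat\gamma_2:=n^{-2}v_n^{-3}\sum b_ib_jd_{ij}\to E(g_1g_2h_{12})/\sigma_g^3$.

Fix such a sequence. Constants may now depend on it, but not on the weights.

For large $n$, (B1) holds with $\lambda=2E|g_1|^3/\sigma_g^3$. Moreover, $\limsup_n\tau(K)\to0$ as $K\to\infty$. Taylor's formula gives $1-|\chi(u)|^2\ge u^2/2$ for $|u|\le3/(8\lambda)$. On $3/(8\lambda)\le|u|\le16M$, the function $\chi$ converges uniformly to a non-lattice characteristic function. So for each $M$ there is $\vartheta>0$ such that (B2) holds for all large $n$.

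From $\sum V_i=0$ and $\sum W_i^2=n(1+s^2)$ we get the identity

$$\begin{aligned}\sqrt n\,(U_W-U_{1n})={}&\frac2{\sqrt n}\sum_ib_iV_i+n^{-3/2}\sum_{i\ne j}d_{ij}V_iV_j\\&-\frac2{\sqrt n\,(n-2)}\sum_ib_iV_i^2+\frac{U_n}{\sqrt n}\Big(1-s^2-\frac2{n+1}\Big).\end{aligned}$$

Condition on the $\sigma$-field $\mathcal W$ generated by the order statistics of the weights, and work on $\Omega_n$. Then $y=V/s$ is a uniform permutation of a standardized vector $\xi$. With $q=s\,d/(2v_nn^{3/2})$, the identity becomes

$$\frac{\sigma_{1n}}{2v_n}T_n^*=s(S+Q)+R_1+R_2,\qquad R_1=-\frac{\sum_i a_iV_i^2}{\sqrt n\,(n-2)}.\tag{16}$$

Here $\sigma_{1n}/(2v_n)=1+O(n^{-2})$. The term $R_2$ is $\mathcal W$-measurable, with

$$|R_2|\le Cn^{-1/2}(|s^2-1|+n^{-1})\le C\{(s^2-1)^2+n^{-1}\}.$$

We recall the elementary formula

$$E\Big(\sum_ix_iz_{\pi(i)}\Big)^2=(n\bar x\bar z)^2+\frac{\sum(x_i-\bar x)^2\sum(z_i-\bar z)^2}{n-1}.\tag{17}$$

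It gives $E^*(R_1^2\mid\mathcal W)\le C\Lambda/n$. Therefore, for $\varepsilon>0$,

$$P^*(|R_1|>\varepsilon n^{-1/2}\mid\mathcal W)\le C\varepsilon^{-2}\Lambda.\tag{18}$$

Next, $\|q\|\le Cn^{2/p-3/2}$, and $2/p-3/2<-1/4$. Since $L\ge n^{-1/2}$, the logarithmic term in (5) is $o(L)$ uniformly on $\Omega_n$. Choose first $M$ and then $K$ large in Theorem 3.1. For all $n\ge n_\varepsilon$, everywhere on $\Omega_n$, we get

$$\sup_x|P^*(S+Q\le x\mid\mathcal W)-G(x)|\le\varepsilon L+C_\varepsilon\Lambda.$$

As $(1+|x|)|G'(x)|\le C$, this bound, (16) and (18) give

$$\sup_x|P^*(T_n^*\le x\mid\mathcal W)-G(x/s)|\le C\varepsilon L+C_\varepsilon\Lambda+C(s^2-1)^2,\tag{19}$$

with $C$ independent of $\varepsilon$.

In the present case $\kappa_1=\hat\gamma_1s^{-3}n^{-3/2}\sum V_i^3$ and $\kappa_2=s\hat\gamma_2/(2\sqrt n)$. Expand in $s^2-1$, and note that $|s^2-1|L\le(s^2-1)^2+\Lambda$ by (4). Uniformly in $x$,

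$$\begin{aligned}G(x/s)={}&\Phi(x)-\frac{s^2-1}2x\phi(x)-\frac{\hat\gamma_1n^{-1}\sum V_i^3+3\hat\gamma_2}{6\sqrt n}(x^2-1)\phi(x)\\&+O\big((s^2-1)^2+\Lambda\big).\end{aligned}\tag{20}$$

Integrate (19) and (20) over $\Omega_n$. By hypothesis, $E[L;\Omega_n]=O(n^{-1/2})$, while

$$P(\Omega_n^c),\qquad E[(s^2-1)^2;\Omega_n],\qquad E[s^2-1;\Omega_n],\qquad E[\Lambda;\Omega_n]$$

are all $o(n^{-1/2})$. Also $E[n^{-1}\sum V_i^3;\Omega_n]=\beta_n=O(1)$. Thus

$$\limsup_n\sqrt n\,\sup_x|F_n^*(x)-E_n(x;\beta_n)|\le C\varepsilon,$$

and $\varepsilon$ is arbitrary. ∎

### 4.3. Proof of Theorem 2.1

Assume (i). Since $V_1\ge-1$, we have $|V_1|^3\le V_1^3+2$, so (A4) gives $E[|V_1|^3;\Omega_n]=O(1)$. Theorem 2.2 and (1) now give (ii). Clearly (ii) implies (iii). It remains to derive (i) from (iii).

*Step 1: the uniform law.* Here $1\le h_{ij}\le7/6$, so $U_{1n}\ge(n-1)/(n+1)$ and $0<\sigma_{1n}\le3$. On the event $\{\max W_i>n/2\}$,

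$$U_W\le\tfrac76\Big(1-n^{-2}\sum W_i^2\Big)\le\tfrac78,$$

and hence $T_n^*\le-\sqrt n/48$ for $n\ge31$. By Chebyshev's inequality, $F_n(-\sqrt n/48)=O(n^{-1})$. So (iii) forces $P(\max W_i>n/2)=o(n^{-1/2})$.

Replacing the weights by $(1,\dots,1)$ on this event affects neither (iii) nor (A1)–(A4). We therefore assume from now on that $\max W_i\le n/2$.

*Step 2: passing to unconditional expectations.* Let $F$ be either of the other two laws. Then

$$Z^*:=\sigma_{1n}T_n^*=\sum_ic_iX_i,\qquad\sqrt n\,c_i=W_i\Big(1-\frac{W_i}n\Big)-\frac{n-1}{n+1}.$$

Since $0\le W_i\le n/2$, we have

$$W_i\le2(1+\sqrt n|c_i|),\qquad1+s^2\le\min\{n,4(1+|c|)^2\},\qquad\Big|\sum_ic_i\Big|\le\frac{1+s^2}{\sqrt n}.\tag{21}$$

Let $f$ be a Schwartz function, and let $\mathcal D_n$ be events determined by the weights with $P(\mathcal D_n^c)=o(n^{-1/2})$. Put $H_n=E^*[f(Z^*);\mathcal D_n]$. We claim that

$$\operatorname{Var}H_n=O(n^{-1})\quad\Longrightarrow\quad EH_n=\int f(x)\,dE_n(x;1)+o(n^{-1/2}).\tag{22}$$

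We may take $f$ real. The variable $\sigma_{1n}^2$ differs from the sample variance by $O_P(n^{-1})$, so $\sqrt n(\sigma_{1n}-1)$ has a centered normal limit. By (iii), (1) and integration by parts,

$$\begin{aligned}H_n&=\int f(\sigma_{1n}x)\,dE_n(x;1)+o_P(n^{-1/2})\\&=\int f(x)\,dE_n(x;1)+(\sigma_{1n}-1)\int xf'(x)\phi(x)\,dx+o_P(n^{-1/2}).\end{aligned}$$

Thus $\sqrt n\,(H_n-\int f\,dE_n)$ has a centered, possibly degenerate, normal limit. A tight sequence with bounded variances is bounded in $L^2$. Its means therefore converge to the mean of the limit, which proves (22).

Write $\nu_k=\sum_ic_i^k$ and $\Omega_n'=\{|\nu_2-1|\le1/4\}$.

*Step 3: the normal law.* Let $f$ be an even real Schwartz function, and take $\mathcal D_n$ to be the whole space. Fix $c$ and a permutation $c_\pi$ of it. For even $f$, the Hermite expansion has no linear term. Hence

$$\operatorname{Cov}\big(f(\langle c,X\rangle),f(\langle c_\pi,X\rangle)\big)\le\frac{\langle c,c_\pi\rangle^2}{|c|^4}\operatorname{Var}f(|c|X_1)\le\frac{C\langle c,c_\pi\rangle^2}{(1+|c|)^4},$$

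where we used $|f(x)-f(0)|\le C\min(1,x^2)$. The case $c=0$ is trivial.

By (17) and (21), the average of $\langle c,c_\pi\rangle^2$ over $\pi$ is at most $C(1+|c|)^4/n$. So, for each value of the order statistics of the weights, $E^*(f(Z^*)\mid\mathcal W)$ has variance at most $C/n$ as a function of the data. Jensen's inequality gives $\operatorname{Var}H_n\le C/n$.

Apply (22) to $e^{-x^2/2}$ and $(1-x^2)e^{-x^2/2}$. With $u=(1+\nu_2)^{-1/2}$ and $u_0=2^{-1/2}$, we obtain

$$Eu=u_0+o(n^{-1/2}),\qquad Eu^3=u_0^3+o(n^{-1/2}).$$

The identity

$$u^3-u_0^3-3u_0^2(u-u_0)=(u-u_0)^2(u+2u_0)$$

shows that $E(u-u_0)^2=o(n^{-1/2})$. Now use Markov's inequality, and expand $\nu_2=u^{-2}-1$ about $u_0$ on $\Omega_n'$. This gives

$$P(\Omega_n'^c)+E[(\nu_2-1)^2;\Omega_n']+\big|E[\nu_2-1;\Omega_n']\big|=o(n^{-1/2}).\tag{23}$$

*Step 4: the exponential law.* Take $\mathcal D_n=\Omega_n'$ and any Schwartz function $f$. Then

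$$\frac{\partial H_n}{\partial X_i}=E^*[c_if'(Z^*);\Omega_n'],\qquad c_i=\bar c+\frac1n\sum_j(c_i-c_j).$$

By (21), $|\bar c|\le Cn^{-3/2}$ on $\Omega_n'$. Exchanging $W_i$ and $W_j$ shows that

$$\big|E^*[(c_i-c_j)f'(Z^*);\Omega_n']\big|\le\tfrac12\sup|f''|\,|X_i-X_j|\,E[(c_i-c_j)^2;\Omega_n']\le\frac{C|X_i-X_j|}n.$$

Consequently,

$$\Big|\frac{\partial H_n}{\partial X_i}\Big|\le\frac Cn\Big(1+|X_i|+\frac1n\sum_j|X_j|\Big).$$

Replacing $X_i$ by an independent copy therefore changes $H_n$ by $O(n^{-1})$ in $L^2$. The Efron–Stein inequality gives $\operatorname{Var}H_n=O(n^{-1})$, so (22) applies.

On $\Omega_n'$ we have $\nu_3^2\le\nu_2\nu_4$, and $|\nu_k|\le\nu_4|c|^{k-4}$ for $k\ge4$, with $|c|^2\le5/4$. So for $|t|\le1/2$,

$$\begin{aligned}E(e^{\mathrm itZ^*}\mid c)&=\exp\sum_{k\ge2}\frac{(\mathrm it)^k\nu_k}k\\&=e^{-t^2/2}\Big(1-\frac{t^2(\nu_2-1)}2-\frac{\mathrm it^3\nu_3}3+\frac{t^4\nu_4}4\Big)+O\big((\nu_2-1)^2+|t|^5\nu_4\big),\end{aligned}$$

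with an absolute implied constant. For the exponential law, the transform of $E_n(\cdot\,;1)$ is $e^{-t^2/2}(1-\mathrm it^3/(3\sqrt n))$.

Take $f(x)=\int e^{\mathrm itx}w(t)\,dt$, where $w\ge0$ is smooth, not identically zero, and supported in $[t_*/2,t_*]$ with $t_*\le1/2$. Put $\bar\nu_k=E[\nu_k;\Omega_n']$. By (22) and (23),

$$\int e^{-t^2/2}\Big\{\bar\nu_4\Big(\frac{t^4}4+O(t^5)\Big)-\frac{\mathrm it^3}3(\bar\nu_3-n^{-1/2})\Big\}w(t)\,dt=o(n^{-1/2}).$$

Fix $t_*$ small. Taking first the real part and then the imaginary part, we obtain

$$\bar\nu_4=o(n^{-1/2}),\qquad\bar\nu_3=n^{-1/2}+o(n^{-1/2}).\tag{24}$$

*Step 5: returning to the weights.* Put $\Lambda'=n^{-2}\sum(1+V_i^4)$. On $\Omega_n'$, (21) gives $s\le C$ and $\Lambda'\le C(\nu_4+n^{-1})$. So $E[\Lambda';\Omega_n']=o(n^{-1/2})$ by (24).

Moreover, $\sqrt n\,c_i=V_i+e_i$ with $e_i=2/(n+1)-W_i^2/n$. On $\Omega_n'$ we have $|e_i|\le C(1+V_i^2)/n\le C$, and hence

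$$|\nu_2-s^2|+\Big|\nu_3-n^{-3/2}\sum_iV_i^3\Big|\le C\Lambda'.\tag{25}$$

Since

$$\min\{(s^2-1)^2,1\}\le2(\nu_2-1)^2+2|\nu_2-s^2|,$$

(23) and (25) give (A1). Relations (23)–(25) and the bound on $E[\Lambda';\Omega_n']$ give (A2)–(A4) with $\Omega_n'$ in place of $\Omega_n$. Remark 2.1 completes the proof. ∎

### 4.4. Proofs of Theorem 2.3 and Corollary 2.4

For Theorem 2.3, let $X_i=(Z_i,\epsilon_i,\upsilon_i)$ have independent coordinates: $Z_i$ is standard normal, $\epsilon_i$ is a symmetric sign, and $\upsilon_i$ is uniform on $[0,1)$. Put

$$h_{ij}=Z_i+Z_j+\epsilon_i\epsilon_jk_{ij},\qquad k_{ij}=\big((\upsilon_i+\upsilon_j)\bmod1\big)^{-3/5}.$$

Then $g_i=Z_i$ and $P(k_{12}>x)=x^{-5/3}$ for $x\ge1$. So $(D_p)$ holds for all $p<5/3$, and $E_n(\cdot\,;\beta)=\Phi$. Theorem 2.2, with $8/5<p<5/3$, gives

$$\sup_x|F_n^*(x)-\Phi(x)|=o(n^{-1/2})\quad a.s.$$

On the other hand, $F_n$ is the law of $Z+\Delta$, where $Z$ is standard normal and independent of

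$$\Delta=\frac1{\sqrt n\,(n-1)}\sum_{i<j}\epsilon_i\epsilon_jk_{ij}.$$

Testing with $e^{-x^2/2}$, whose total variation is $2$, gives

$$2\sup_x|F_n(x)-\Phi(x)|\ge2^{-1/2}E(1-e^{-\Delta^2/4})\ge2^{-1/2}(1-e^{-1/4})P(|\Delta|\ge1).$$

Let $N$ count the pairs $i<j$ with $k_{ij}>n^{3/2}$. Then $EN\sim1/(2\sqrt n)$. The $k_{ij}$ are pairwise independent, so

$$P(N\ge1)\ge\frac{(EN)^2}{EN^2}\ge\frac{EN}{1+EN}.$$

Suppose that $k_{ij}>n^{3/2}$, and fix everything except $\epsilon_i$ and $\epsilon_j$. The average of $\epsilon_i\epsilon_j\Delta$ over the four choices of these signs exceeds $1$, so $|\Delta|\ge1$ for at least one choice. Hence $P(|\Delta|\ge1)\ge P(N\ge1)/4$, which proves the first assertion.

For the second assertion, weights that give (3) throughout $(D_p)$ must satisfy (A1)–(A4) by Theorem 2.1. They then fail on this example. ∎

For Corollary 2.4 we check (A1)–(A4) by means of Lemma A.5. Part (a) follows directly from Lemma A.5(a).

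In (b), $W_1$ is binomial, so $Es^2=1-1/n$, $EV_1^3\to1$ and $EV_1^4=O(1)$. Also $ns^2=\sum W_i(W_i-1)$ is twice the number of tied pairs among $n$ uniform draws from $\{1,\dots,n\}$. The indicators of these ties are pairwise independent, so $\operatorname{Var}s^2\le2/n$.

In (c), the weights are bounded and $s^2=n^{-1}\sum V_i^3=6\lfloor n/6\rfloor/n$. Lemma A.5(b) applies in both cases. ∎

## Appendix. Auxiliary lemmas

The first three lemmas use the notation of Sections 3 and 4.1, and their constants are absolute.

**Lemma A.1.** *Let $\mu=n^{-1}\sum|\xi_r|^3$ and $0<m\le n/4$. There are disjoint pairs $(r_k,r_k')$ whose gaps $\delta_k=|\xi_{r_k}-\xi_{r_k'}|$ satisfy*

$$1\le\delta_k\le16\mu,\qquad m\le\sum_k\delta_k^2\le m+256\mu^2,\qquad\xi_{r_k}^2+\xi_{r_k'}^2\le8\delta_k^2 .$$

**Proof.** Order $\xi$ increasingly and pair $k$ with $n+1-k$ for $k\le n/2$. A median $z$ lies between the two values of each pair, and

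$$|z|\le n^{-1}\sum|\xi_r-z|\le n^{-1}\sum|\xi_r|\le1.$$

Over all pairs, $\sum\delta_k^2\ge\sum(\xi_r-z)^2\ge n$ and $\sum\delta_k^3\le4n\mu$. The pairs with $\delta_k<1$ contribute at most $n/2$ to $\sum\delta_k^2$, and those with $\delta_k>16\mu$ contribute at most $n/4$.

Select from the other pairs, one at a time, until the sum of squared gaps first reaches $m$. Both values in a selected pair have modulus at most $1+\delta_k\le2\delta_k$. ∎

**Lemma A.2.** *Let $\#I\le4$. One can construct $\pi$ together with a uniform permutation $\pi^\circ$ that is independent of $\pi|_I$ and has the following properties. Write $S^\circ$ for $S$ computed from $\pi^\circ$, and put $I'=I\cup(\pi^\circ)^{-1}(\pi(I))$. Given $\pi|_I$ and $\pi^\circ|_{I'}$, the difference $S-S^\circ$ is determined, and $\pi^\circ$ is uniform subject to its at most eight values on $I'$. Moreover,*

$$E\big(|S-S^\circ|\,\big|\,\pi|_I\big)\le Cn^{-1/2}\alpha_I\zeta_I .$$

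**Proof.** Take a uniform $\pi^\circ$ and an independent uniform injection $\rho:I\to\{1,\dots,n\}$. Starting from $\pi^\circ$, treat the indices $i\in I$ in turn, each time exchanging the value at position $i$ with the value $\rho(i)$.

Given $\rho$, each step produces a permutation that is uniform among those agreeing with $\rho$ at the positions already treated, because all such permutations have equally many preimages. So the final permutation $\pi$ is uniform, and $\pi|_I=\rho$. All exchanges take place within $I'$. Given $\rho$, the event that $\pi^\circ|_{I'}$ equals a given map is exactly a prescription of $\#I'$ values. This proves the conditional statements.

Furthermore,

$$|S-S^\circ|\le\frac2{\sqrt n}\sum_{i\in I}\big(|a_i|+|a_{(\pi^\circ)^{-1}(\rho(i))}|\big)\sum_{i\in I}\big(|\xi_{\rho(i)}|+|\xi_{\pi^\circ(i)}|\big).$$

Given $\rho$, each term involving $\pi^\circ$ has second moment one. The Cauchy–Schwarz inequality gives the bound. ∎

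**Lemma A.3.** *If $q$ is centered and $u$ is symmetric with zero diagonal, then*

$$E\Big(\sum_{r\ne r'}u_{rr'}q_{\pi(r)\pi(r')}\Big)^2\le Cn^{-2}\|u\|^2\|q\|^2 .$$

**Proof.** Since the row sums vanish, the sums of $q_{ij}^2$, $q_{ij}q_{ik}$ and $q_{ij}q_{kl}$ over distinct indices are $\|q\|^2$, $-\|q\|^2$ and $2\|q\|^2$, respectively.

Expand the square. If two index pairs have exactly $j\in\{0,1,2\}$ indices in common, the corresponding product of entries of $q$ has expectation $O(n^{j-4}\|q\|^2)$. By $2|xy|\le x^2+y^2$, the absolute values of the corresponding products of entries of $u$ sum to at most $Cn^{2-j}\|u\|^2$. ∎

The last two lemmas use the inequality of von Bahr and Esseen [20]: for independent centered $Z_j$ and $1\le p\le2$, one has $E|\sum Z_j|^p\le2\sum E|Z_j|^p$.

**Lemma A.4.** *Suppose that $E|g_1|^3<\infty$ and $E|h_{12}|^p<\infty$ with $8/5<p<2$. Then, with the notation (15), almost surely*

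$$\frac1n\sum_i|b_i-g_i|^3\to0,\qquad\|d\|=O(n^{2/p}),\qquad\frac1{n^2}\sum_{i\ne j}b_ib_jd_{ij}\to E(g_1g_2h_{12}).$$

**Proof.** Put $\psi_{ij}=h_{ij}-\theta-g_i-g_j$ and $r_i=n^{-1}\sum_{j\ne i}\psi_{ij}$. The sequence

$$N_n=\sum_{i\le n}\Big|\sum_{j\le n,\,j\ne i}\psi_{ij}\Big|^p$$

is a nonnegative submartingale, because each inner sum is a martingale for $n\ge i$. The von Bahr–Esseen inequality, applied conditionally on $X_i$, gives $EN_n\le2n^2E|\psi_{12}|^p$. Doob's inequality and the Borel–Cantelli lemma along $n=2^k$ give $N_n=O(n^2\log^2n)$ a.s. Since $2/p<5/4$,

$$|r|\le\Big(\sum_i|r_i|^p\Big)^{1/p}=n^{-1}N_n^{1/p}=o(n^{1/4})\quad a.s.\tag{A.1}$$

Now

$$b_i=\frac{n-2}ng_i+r_i+z_n,\qquad z_n=\bar g+\frac{n-1}n(\theta-U_n)\to0\quad a.s.\tag{A.2}$$

As $\sum|r_i|^3\le|r|^3$, the first assertion follows.

Among symmetric matrices with zero diagonal, the centered ones form the orthogonal complement of those with off-diagonal entries $x_i+x_j$. Hence $d$ is the orthogonal projection of $(h_{ij})$, and also of $(\psi_{ij})$, onto the centered matrices. By the strong law for U-statistics,

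$$\|d\|\le\Big(\sum_{i\ne j}\psi_{ij}^2\Big)^{1/2}\le\Big(\sum_{i\ne j}|\psi_{ij}|^p\Big)^{1/p}=O(n^{2/p})\quad a.s.$$

This is the second assertion.

Solving for zero row sums gives

$$d_{ij}=\psi_{ij}-\rho_i-\rho_j,\qquad\rho_i=\frac n{n-2}\Big(r_i-\frac{n\bar r}{2n-2}\Big),\qquad|\rho|\le C|r|.$$

Write $\mathbf g=(g_1,\dots,g_n)$, so that $|\mathbf g|=O(\sqrt n)$ a.s. The matrix $d$ annihilates constant vectors. So by (A.2),

$$\Big|\sum_{i\ne j}b_ib_jd_{ij}-\Big(\frac{n-2}n\Big)^2\sum_{i\ne j}g_ig_j\psi_{ij}\Big|\le(2|\mathbf g|+|r|)\,|r|\,\|d\|+2\sqrt n\,|\mathbf g|^2|\rho| .$$

By (A.1) and $\|d\|=o(n^{5/4})$, the right side is $o(n^2)$ a.s.

Finally, $g_1g_2\in L^3$ and $\psi_{12}\in L^{3/2}$, so $g_1g_2\psi_{12}$ is integrable. Its mean is $E(g_1g_2h_{12})$, and the strong law for U-statistics gives the third assertion. ∎

**Lemma A.5.** (a) *Let $W_i=Y_i/\bar Y$ (and $W_i=1$ if $\bar Y=0$), where the $Y_i\ge0$ are i.i.d. with $EY_1=\operatorname{Var}Y_1=1$ and $EY_1^3<\infty$. Then* (A1)–(A3) *hold and $\beta_n\to E(Y_1-1)^3$.*

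(b) *Let exchangeable weights satisfy $Es^2=1+o(n^{-1/2})$, $\operatorname{Var}s^2=o(n^{-1/2})$ and $EV_1^4=o(n^{1/2})$. Then* (A1)–(A3) *hold and $\beta_n=EV_1^3+o(1)$.*

**Proof.** (a) Put $D_1=\bar Y-1$, $D_2=n^{-1}\sum Y_i^2-2$ and $D=|D_1|+|D_2|$. Split $Y_i^2$ into a bounded part and a part of small $L^{3/2}$ norm. Use the variance for the first part and the von Bahr–Esseen inequality for the second. Together with $ED_1^2=1/n$, this gives $ED^{3/2}=o(n^{-1/2})$.

Let $\Omega_n'=\{D\le1/20\}$. Then $P(\Omega_n'^c)$, $E[D;\Omega_n'^c]$ and $E[D^2;\Omega_n']$ are all $o(n^{-1/2})$. On $\Omega_n'$,

$$s^2-1=\frac{2+D_2}{(1+D_1)^2}-2=D_2-4D_1+O(D^2).$$

Since $ED_1=ED_2=0$, this gives (A1), and (A2) with $\Omega_n'$ in place of $\Omega_n$.

On $\Omega_n'$ we also have $|V_1|\le C\min(1+Y_1,\sqrt n)$. Dominated convergence therefore gives

$$n^{-1/2}E[V_1^4;\Omega_n']\to0,\qquad E[V_1^3;\Omega_n']\to E(Y_1-1)^3.$$

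Now apply Remark 2.1.

(b) We have $E(s^2-1)^2=o(n^{-1/2})$, which gives (A1). On $\Omega_n^c$ we have $1+s^2\le C(s^2-1)^2$, so $E[1+s^2;\Omega_n^c]=o(n^{-1/2})$. This gives (A2), and (A3) is immediate. Finally, by the Cauchy–Schwarz inequality and exchangeability,

$$E[|V_1|^3;\Omega_n^c]\le(EV_1^4)^{1/2}\big(E[s^2;\Omega_n^c]\big)^{1/2}\to0.\qquad∎$$
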